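\documentclass{amsart}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\Hdiv}{\bm H(\operatorname{div})}
\newcommand{\kk}{\kappa}
\newcommand{\khat}{\widehat\kappa}
\newcommand{\VV}{\bm V}
\newcommand{\Vh}{\bm V_h}
\newcommand{\Vhat}{\widehat{\bm V}_h}
\newcommand{\Qhat}{\widehat Q}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\II}{\mathcal I}
\newcommand{\RR}{\mathcal R}
\newcommand{\EE}{\mathcal E}
\newcommand{\uu}{\bm u}
\newcommand{\vv}{\bm v}
\newcommand{\ww}{\bm w}
\newcommand{\ba}{\bm a}
\newcommand{\bb}{\bm b}
\newcommand{\bc}{\bm c}
\newcommand{\bs}{\bm s}
\newcommand{\be}{\bm e}
\newcommand{\bg}{\bm g}
\newcommand{\eps}{\varepsilon}
\newcommand{\jump}[1]{[\![#1]\!]}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\adj}{adj}
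\DeclareMathOperator{\cond}{cond}

\begin{document}

\title[Vertex patch preconditioners on non-affine meshes]{Vertex patch preconditioners for interior penalty discretizations in $\Hdiv$ on non-affine meshes: uniform bounds and a sharp degree threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the vertex patch preconditioner, with lowest-order continuous coarse space, for the interior penalty discretization of the vector Laplacian by Raviart--Thomas elements of degree $p$.
On quadrilateral meshes, Pazner bounded its condition number independently of the mesh size $h$, the degree $p$ and the penalty parameter $\eta$ when all elements are affine, and by $C\eta p^2$ otherwise.
We consider arbitrary conforming shape-regular meshes and any $\eta$ large enough for stability.
The condition number is shown to be bounded independently of $h$, $p$ and $\eta$ for bilinear quadrilaterals with $p\ge2$, and for trilinear hexahedra with $p\ge7$.
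The degree seven is optimal.
For hexahedra with $3\le p\le 6$ the condition number is $O(\eta)$, and it grows at least like $\eta^{1/3}$ along a uniformly shape-regular family of meshes and domains depending on $\eta$.
In two dimensions we also obtain a uniform auxiliary space preconditioner that needs no vertex patch solves.
\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the iterative solution of high-order interior penalty discretizations that use Raviart--Thomas elements on quadrilaterals and hexahedra.
The resulting operator is the velocity block of the divergence-free discontinuous Galerkin (DG) method of Cockburn, Kanschat and Sch\"otzau \cite{CKS}, and block solvers for that method require a preconditioner for it.
One would like the condition number to be bounded independently of the mesh size $h$, the polynomial degree $p$ and the penalty parameter $\eta$.
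We call such a bound \emph{uniform}.

For conforming discretizations, additive Schwarz methods built from vertex patches and a lowest-order coarse space are robust in $h$ and $p$.
This is due to Pavarino \cite{Pavarino} for tensor-product elements and to Sch\"oberl, Melenk, Pechstein and Zaglmayr \cite{SMPZ} for simplices.
Degree-robust preconditioners for standard DG spaces are given in \cite{ASVZ,BCCD,PKD}, and fast patch solvers in \cite{BF}.
Li and Zheng \cite{LZ} recently proved $hp$-uniform vertex patch decompositions for DG spaces of variable degree, also on mapped cubical meshes.
For standard DG spaces, which are mapped by composition, two neighboring elements of equal degree have the same trace space on their common face.
This property is lost under the Piola transformation of a non-affine element: the tangential traces are rational functions, with different denominators on the two sides.

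The closest earlier work is that of Pazner \cite{Pazner}, who proposed subspace correction, fictitious space and auxiliary space preconditioners for the $\Hdiv$ problem and analyzed them in two dimensions.
For the subspace correction preconditioner $B$, Theorem~1 and Remark~3 of \cite{Pazner} give a uniform bound on meshes of parallelograms, and $\cond(BA)\lesssim\eta p^2$ on general quadrilateral meshes.
The computations reported there suggest that the second bound is not sharp.

Here we determine the degrees for which this same preconditioner is uniform.
On every conforming shape-regular mesh of bilinear ($d=2$) or trilinear ($d=3$) elements, and for every $\eta$ large enough for stability, we prove in Theorem~\ref{thm:main} that
\begin{equation}\label{eq:Lambda}
 \cond(BA)\lesssim\Lambda:=
 \begin{cases}
  1, & d=2,\ p\ge2,\\
  1, & d=3,\ p\ge7,\\
  \eta, & d=3,\ 3\le p\le6.
 \end{cases}
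\end{equation}
The elements need not be close to affine.
For $p<d$ the coarse space is in general not a subspace, so that $B$ is not defined.
Theorem~\ref{thm:sharp} shows that in the third case no bound in terms of shape regularity alone is possible.
Thus the two-dimensional result carries over to all shape-regular hexahedral meshes exactly when $p\ge7$.
Theorem~\ref{thm:aux} gives an auxiliary space preconditioner that is uniform on all shape-regular quadrilateral meshes for $p\ge2$.
Of the two such methods in \cite{Pazner}, only the fictitious space method was proved to be uniform, and only on affine images of Cartesian grids.

It is well known that robustness in a penalty parameter depends on decomposing the kernel of the penalty term \cite{Schoberl,LWXZ}.
In our problem the kernel varies discontinuously with the geometry, so functions with very small jumps must be decomposed as well.
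We interpolate the physical components of a field, since this commutes with taking jumps, and split the remainder by edges and faces.
In three dimensions the edge terms leave the finite element space.
We bring them back by a matrix version of Hermite's remainder formula, and the degree of that matrix produces the threshold $p=7$.

Section~\ref{sec:disc} describes the discretization and collects the tools.
The preconditioners are analyzed in Section~\ref{sec:prec}, and the correction of the edge terms is constructed in Section~\ref{sec:technical}.
Section~\ref{sec:examples} contains the counterexamples, and Section~\ref{sec:conclusions} some closing comments.

\section{Model Problem and Discretization}\label{sec:disc}

We consider $-\Delta\uu=\bm f$ in a bounded domain $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, with $\uu=0$ on $\partial\Omega$.
The domain is covered by a conforming mesh of elements $\kk=T_\kk(\khat)$, where $\khat=[-1,1]^d$ and $T_\kk$ is injective and of degree at most one in each variable.
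With $h_\kk=\operatorname{diam}\kk$, we assume that the Jacobian matrices satisfy
\begin{equation}\label{eq:shape}
 |J_\kk|\le\sigma h_\kk,\qquad |J_\kk^{-1}|\le\sigma h_\kk^{-1}\qquad\text{on }\khat .
\end{equation}
A \emph{face} has dimension $d-1$.
The elements containing a given vertex are assumed to be connected through faces containing that vertex, as is the case when $\Omega$ is Lipschitz.
By \eqref{eq:shape}, they are bounded in number and comparable in size.

Let $\QQ_p$ be the polynomials of degree at most $p$ in each variable; several subscripts give the degrees in the individual variables.
Throughout, $p\ge d$.
The reference Raviart--Thomas space is
\[
 \VV(\khat)=\QQ_{p,p-1}\times\QQ_{p-1,p}
 \quad\text{or}\quad
 \VV(\khat)=\QQ_{p,p-1,p-1}\times\QQ_{p-1,p,p-1}\times\QQ_{p-1,p-1,p}.
\]
We identify a function on $\kk$ with its composition with $T_\kk$, and write $\delta=\det J_\kk$.
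The \emph{reference field} of a vector field $\vv$ is $\hat\vv=(\adj J_\kk)\vv$, so that $\vv=J_\kk\hat\vv/\delta$.
Let $\VV(\kk)=\{\vv:\hat\vv\in\VV(\khat)\}$, let $\Vhat$ be the product of these spaces, and let $\Vh=\Vhat\cap\bm H(\operatorname{div},\Omega)$.
These spaces do not change when $T_\kk$ is composed with a symmetry of $\khat$.
When working on a face $F=\kk^+\cap\kk^-$, we may therefore assume that the last coordinate equals $-1$ on $F$ for both elements, and that the two maps agree there.

On such a face, $\jump\vv=\vv^+-\vv^-$, the normal $\bm n$ points out of $\kk^+$, and $\{\cdot\}$ is the mean of the two traces.
On a boundary face there is only the element $\kk^+$, and both jump and mean are equal to the trace.
The interior penalty form is
\[
 a(\uu,\vv)=(\nabla_h\uu,\nabla_h\vv)
 +\sum_F\int_F\Big(\frac{\eta p^2}{h_F}\jump\uu\cdot\jump\vv
 -\jump\uu\cdot\{\partial_{\bm n}\vv\}-\{\partial_{\bm n}\uu\}\cdot\jump\vv\Big),
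\]
where $h_F=\operatorname{diam}F$, and $A:\Vh\to\Vh$ is the operator it defines.

\begin{rem}[Notation]
Constants hidden in $\lesssim$, $\gtrsim$ and $\approx$ depend only on $\sigma$, and on the spectral equivalence constants of any inexact solvers.
The local $L^2$ norms $\|\cdot\|_\kk$ and $\|\cdot\|_F$, and the local $H^1$ norms and seminorms $\|\cdot\|_{1,\kk}$, $|\cdot|_{1,\kk}$ and $|\cdot|_{1,F}$, are always computed \emph{in reference coordinates}.
These coordinates are called $x,y,z$, and the domain is omitted when it is clear.
We put $\lambda(s)=(1-s)/2$.
\end{rem}

\subsection{The DG norm and normal averaging}

Define
\[
 \tn\vv^2=\sum_\kk h_\kk^{d-2}|\vv|_{1,\kk}^2+\eta p^2\sum_Fh_F^{d-2}\|\jump\vv\|_F^2 .
\]
We say that a function on a reference interval, square or cube is of \emph{class $\RR$} if it is a polynomial of degree $\lesssim p$ in each variable divided by a function of modulus $\approx1$.
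Complex and vector values are allowed.
The members of $\VV(\kk)$, their first derivatives, and the jumps of members of $\Vhat$ are all of class $\RR$.
The polynomial inverse inequalities, applied to the numerators, give
\begin{equation}\label{eq:inverse}
 \|f\|_{\partial\khat}\lesssim p\|f\|_{\khat}\quad\text{for $f$ of class $\RR$},\qquad
 |\vv|_{1,\kk}\lesssim p^2\|\vv\|_\kk\quad\text{for }\vv\in\VV(\kk).
\end{equation}
By the first of these and Young's inequality, there is $\eta_0=\eta_0(\sigma)\ge1$ such that
\begin{equation}\label{eq:equiv}
 a(\vv,\vv)\approx\tn\vv^2\qquad\text{for all $\vv\in\Vhat$ and $\eta\ge\eta_0$}.
\end{equation}
We assume $\eta\ge\eta_0$ from now on.

Normal continuity can be restored by the averaging operator of \cite[Section 3.2]{Pazner}, whose analysis follows Burman and Ern \cite{BE}.

\begin{lem}\label{lem:average}
There is a linear projection $\Qhat$ of $\Vhat$ onto $\Vh$ with $\tn{\Qhat\vv}\lesssim\tn\vv$.
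It changes $\vv$ only on elements having an interior face on which $\jump\vv\ne0$.
\end{lem}
\begin{proof}
On an interior face $F$, the last row $\bm N$ of $\adj J$ is normal to $F$ and is the same from both sides.
Normal continuity means that the polynomial $j_F=\hat v_d^+-\hat v_d^-=\bm N\cdot\jump\vv\in\QQ_{p-1}$ vanishes.
Let $\varphi$ be the degree-$p$ Gauss--Lobatto Lagrange polynomial for the node $-1$ in the last coordinate; then $\|\varphi\|\lesssim p^{-1}$.
Add $\mp\frac12j_F\varphi$ to $\hat v_d^\pm$.
This removes the normal jump on $F$ and changes no other normal trace.
The corresponding change of $\vv$ has norm $\lesssim p^{-1}\|\jump\vv\|_F$ on $\kk^\pm$.
By \eqref{eq:inverse}, its squared DG norm is $\lesssim\eta p^2h_F^{d-2}\|\jump\vv\|_F^2$.
Define $\Qhat\vv$ by making this change for every interior face.
\end{proof}

\subsection{Gauss--Lobatto interpolation and polynomial traces}

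Let $I_N$ be interpolation of degree $N\ge1$ at the Gauss--Lobatto nodes $x_j\in[-1,1]$, whose quadrature weights are $\omega_j$.
We use the following standard estimates \cite{BM92,BM97}.
For $u\in H^1(-1,1)$ and every polynomial $P$ of degree $M$,
\begin{equation}\label{eq:BM}
 \begin{gathered}
 N\|u-I_Nu\|+\|(I_Nu)'\|\lesssim\|u'\|,\\
 \|I_Nu\|^2\approx\sum_j\omega_j|u(x_j)|^2,\qquad
 \|I_NP\|\lesssim(1+M/N)\|P\|.
 \end{gathered}
\end{equation}

\begin{lem}\label{lem:interp}
Let $N\approx p$, and let $\Pi$ apply $I_N$ in some of the variables.
If $f$ is of class $\RR$, then $\|\Pi f\|\lesssim\|f\|$.
If its first derivatives are of class $\RR$, then $|\Pi f|_1\lesssim|f|_1$.
\end{lem}
\begin{proof}
Let $P$ be the numerator of $f$.
Since $|f|\approx|P|$ pointwise, the last two estimates in \eqref{eq:BM} give $\|\Pi f\|\approx\|\Pi P\|\lesssim\|P\|\approx\|f\|$.
Let $\Pi'$ be $\Pi$ without its factor in $x$, if it has one.
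The first estimate in \eqref{eq:BM} gives $\|\partial_x\Pi f\|\lesssim\|\Pi'\partial_xf\|\lesssim\|\partial_xf\|$, and likewise for the other variables.
\end{proof}

Put $q=p-d+1\ge1$.
The $i$th row of $\adj J_\kk$ has degree at most $d-1$ in the $i$th variable and at most $d-2$ in the others.
Hence
\begin{equation}\label{eq:inclusion}
 [\QQ_q]^d\subseteq\VV(\kk).
\end{equation}
Let $I_x,I_y,I_z$ denote $I_q$ acting in one variable on the \emph{physical} components of a field.
Let $\II$ be the product of all $d$ of them, and let $D_x=1-I_x$, and so on.
The function $D_x\vv$ vanishes at $x=\pm1$.
Interpolation in a variable tangential to a face commutes with taking the jump on that face.
By Lemma~\ref{lem:interp} and the Poincar\'e inequality, any nonempty product $D$ of the operators $D_x,D_y,D_z$ satisfies
\begin{equation}\label{eq:D}
 \|D\vv\|_{1,\kk}\lesssim|\vv|_{1,\kk},\qquad \|D\jump\vv\|_F\lesssim\|\jump\vv\|_F\qquad(\vv\in\Vhat),
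\end{equation}
where only tangential variables occur in the second estimate.

Let $\chi$ be the multiple of $L_{q+1}-L_{q-1}$ with $\|\chi\|=1$, where $L_n$ is the Legendre polynomial.
Its zeros are the nodes of $I_q$.
The identity $(L_{q+1}-L_{q-1})'=(2q+1)L_q$ and Stieltjes' inequality $|L_{q+1}-L_{q-1}|\lesssim q^{-1/2}$ on $[-1,1]$ (see \cite[Section 7.33]{Szego}) give
\begin{equation}\label{eq:chi}
 \|\chi'\|\approx p,\qquad\|\chi\|_{L^\infty}\lesssim1 .
\end{equation}

We call a smooth field on the closed element $\kk$ \emph{admissible} if on each face it coincides with a member of $\VV(\kk)$, which may depend on the face.

\begin{lem}\label{lem:extension}
If $\bg$ is admissible, then there is $\uu\in\VV(\kk)$ with $\uu=\bg$ on $\partial\kk$ and $\|\uu\|_{1,\kk}\lesssim\|\bg\|_{1,\kk}$.
\end{lem}
\begin{proof}
A continuous function on $\partial\khat$ that belongs to $\QQ_p$ on every face has an extension in $\QQ_p$ whose $H^1$ norm is bounded by its $H^{1/2}(\partial\khat)$ norm, uniformly in $p$.
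See \cite{BCMP} for the square and \cite{BenBelgacem,CDD} for the cube.
Extend each component of $\hat\bg$ in this way.
Then apply $I_{p-1}$ in those variables in which $\VV(\khat)$ requires degree $p-1$.
This is stable by Lemma~\ref{lem:interp}.
It preserves the boundary values, because $\pm1$ are nodes and the traces already have the required degrees.
Finally, $\|\hat\bg\|_1\approx h_\kk^{d-1}\|\bg\|_1$ by \eqref{eq:shape}, and similarly for $\uu$.
\end{proof}

In three dimensions $D_x\vv$ need not be admissible, since it is built from values of $\vv$ that are rational in $y$ and $z$.
The next lemma repairs this.
It is the main technical result of the paper and is proved in Section~\ref{sec:technical}.
For a face $F$, put
\[
 \EE_F(\vv)^2=\sum_\pm|\vv|_{1,\kk^\pm}^2+\eta p^2\|\jump\vv\|_F^2 .
\]

\begin{lem}\label{lem:correction}
Let $d=3$ and $\vv\in\Vhat$.
Let $F=\{z=-1\}$ be a face and $E=\{y=z=-1\}$ one of its edges.
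There are smooth fields $\be^\pm=\be_{E,F}^\pm$ on $F$, one for each adjacent element and vanishing on $\partial F$, such that $\lambda(y)D_x\vv^\pm-\be^\pm$ is the trace on $F$ of a member of $\VV(\kk^\pm)$, and
\begin{equation}\label{eq:correction}
 \sum_\pm\big(p\|\be^\pm\|_F^2+p^{-1}|\be^\pm|_{1,F}^2\big)+\eta p^2\|\jump\be\|_F^2\lesssim\Lambda\,\EE_F(\vv)^2,
\end{equation}
with $\Lambda$ as in \eqref{eq:Lambda}.
\end{lem}

\section{Preconditioning}\label{sec:prec}

We first treat the vertex patch method in both dimensions, and then an auxiliary space method for quadrilaterals.

\subsection{Subspace correction}

The coarse space $\VV_0$ consists of the continuous fields that belong to $[\QQ_1]^d$ on every element.
It lies in $\Vh$ by \eqref{eq:inclusion}.
For $i\ge1$, let $\Omega_i$ be the union of the elements containing the $i$th vertex, and let $\VV_i$ consist of the members of $\Vh$ that vanish outside $\Omega_i$.
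The preconditioner of \cite[Section 3.1]{Pazner} is
\[
 B=\sum_{i\ge0}R_iQ_i .
\]
Here $Q_i$ is the $L^2$ projection onto $\VV_i$, and $R_i$ is symmetric and uniformly spectrally equivalent to the inverse of the operator defined by $a$ on $\VV_i$.
The additive Schwarz identity \cite[Lemma 2.4]{XZ} and \eqref{eq:equiv} give
\begin{equation}\label{eq:schwarz}
 a\big((BA)^{-1}\vv,\vv\big)\approx\inf\Big\{\sum_{i\ge0}\tn{\vv_i}^2:\ \vv_i\in\VV_i,\ \sum_{i\ge0}\vv_i=\vv\Big\}.
\end{equation}
Each element lies in $2^d$ patches, so $\tn{\sum\vv_i}^2\lesssim\sum\tn{\vv_i}^2$, and hence $\lambda_{\max}(BA)\lesssim1$.
Taking $\vv$ in a single subspace gives the reverse inequality.
Thus
\begin{equation}\label{eq:lmax}
 \lambda_{\max}(BA)\approx1,
\end{equation}
and the condition number is determined by the stability of the decomposition.

\begin{lem}\label{lem:decomp}
Every $\vv\in\Vh$ can be written as $\vv=\sum_{i\ge0}\vv_i$, with $\vv_i\in\VV_i$ and $\sum_{i\ge0}\tn{\vv_i}^2\lesssim\Lambda\tn\vv^2$.
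\end{lem}
\begin{proof}
We decompose $\vv$ in the broken space $\Vhat$ and apply $\Qhat$ at the end.

\emph{Step 1: coarse and vertex terms.}
Let $\bm m_\kk$ be the mean of $\vv|_\kk$ in reference coordinates.
Define $\vv_0\in\VV_0$ to be zero at boundary vertices, and at any other vertex to equal $\bm m_\kk$ for one element $\kk$ containing it.
The trace and Poincar\'e inequalities give $|\bm m_{\kk^+}-\bm m_{\kk^-}|\lesssim\EE_F(\vv)$ on interior faces and $|\bm m_{\kk^+}|\lesssim\EE_F(\vv)$ on boundary faces.
Following chains of faces around each vertex, we see that the vertex values of $\vv_0-\bm m_\kk$ on $\kk$ are bounded by sums of $\EE_F(\vv)$ over faces meeting $\kk$.
Since $\jump{\vv_0}=0$ on all faces,
\begin{equation}\label{eq:coarse}
 \tn{\vv_0}^2+\sum_\kk h_\kk^{d-2}\|\vv-\vv_0\|_{1,\kk}^2\lesssim\tn\vv^2 .
\end{equation}
Let $\phi_i$ be the multilinear hat function of the $i$th vertex, and put $\uu_i=\II(\phi_i(\vv-\vv_0))$.
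Then $\uu_i\in\Vhat$ by \eqref{eq:inclusion}, and $\sum_{i\ge1}\uu_i=\II\vv-\vv_0$.
The traces of $\uu_i$ vanish on all faces not containing the vertex, and $\jump{\uu_i}$ is the interpolant of $\phi_i\jump\vv$.
Lemma~\ref{lem:interp} and \eqref{eq:coarse} give $\sum_i\tn{\uu_i}^2\lesssim\tn\vv^2$.

\emph{Step 2: splitting the remainder.}
On each element $\kk$ we write $\vv-\II\vv=\sum_S\bg_S$, where $S$ runs over the edges and faces of $\kk$ and over $\kk$ itself.
We set $\bg_S=0$ on elements not containing $S$.
The fields $\bg_S$ will be admissible, will vanish on every face not containing $S$, and will satisfy
\begin{equation}\label{eq:g}
 \|\bg_S\|_{1,\kk}^2\lesssim\Lambda\sum_{F\subset\partial\kk}\EE_F(\vv)^2,\qquad
 \eta p^2\|\jump{\bg_S}\|_F^2\lesssim\Lambda\,\EE_F(\vv)^2 .
\end{equation}

If $d=2$, then $1-\II=D_x+D_y-D_xD_y$.
For the edge $E=\{y=-1\}$ put $\bg_E=\lambda(y)D_x\vv$, and treat the other edges by symmetry.
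Put $\bg_\kk=-D_xD_y\vv$.
The field $\bg_E$ equals $\vv-\II\vv\in\VV(\kk)$ on $E$ and vanishes on the other three edges, so it is admissible.
Its jump on $E$ is $D_x\jump\vv$, and \eqref{eq:g} follows from \eqref{eq:D}.

If $d=3$, then
\[
 1-\II=D_x+D_y+D_z-D_xD_y-D_xD_z-D_yD_z+D_xD_yD_z .
\]
Let $\theta=\lambda^p$, so that $\theta(-1)=1$, $\theta(1)=0$, $\|\theta\|^2\lesssim p^{-1}$ and $\|\theta'\|^2\lesssim p$.
Fix the fields of Lemma~\ref{lem:correction} once for each pair $E\subset F$ in the mesh, and use on $\kk$ those belonging to its side.
For $F=\{z=-1\}$, $F'=\{y=-1\}$ and $E=F\cap F'$, put
\begin{align*}
 \bg_E&=\lambda(y)\lambda(z)D_x\vv-\theta(z)\be_{E,F}(x,y)-\theta(y)\be_{E,F'}(x,z),\\
 \bg_F&=-\lambda(z)D_xD_y\vv+\theta(z)\sum_{E'\subset F}\be_{E',F}(x,y),\\
 \bg_\kk&=D_xD_yD_z\vv,
\end{align*}
and treat the other edges and faces by symmetry.
Each correction occurs once with each sign, so these fields sum to $\vv-\II\vv$.
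Because $\be_{E,F}$ vanishes on $\partial F$, each $\bg_S$ vanishes on the faces not containing $S$, and
\[
 \bg_E|_F=\lambda(y)D_x\vv-\be_{E,F}.
\]
Thus $\bg_E$ is admissible by Lemma~\ref{lem:correction}.
So is $\bg_F$, since it equals $\vv-\II\vv-\sum_{E'\subset F}\bg_{E'}$ on $F$.
We have $\|\theta\be\|_{1,\kk}^2\lesssim p\|\be\|_F^2+p^{-1}|\be|_{1,F}^2$, and on $F$,
\[
 \jump{\bg_E}=\lambda(y)D_x\jump\vv-\jump{\be_{E,F}},\qquad
 \jump{\bg_F}=-D_xD_y\jump\vv+\sum_{E'\subset F}\jump{\be_{E',F}} .
\]
Hence \eqref{eq:D} and \eqref{eq:correction} give \eqref{eq:g}.

\emph{Step 3: return to the finite element space.}
For each edge or face $S$, apply Lemma~\ref{lem:extension} to $\bg_S$ on each element containing $S$.
This gives $\uu_S\in\Vhat$, supported on those elements and with the same traces as $\bg_S$.
Let $\uu_\kk$ be the restriction to $\kk$ of $\vv-\II\vv$ minus all these fields; it vanishes on $\partial\kk$.
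All the $\uu_S$, including $\uu_\kk$, satisfy \eqref{eq:g}, so $\sum_S\tn{\uu_S}^2\lesssim\Lambda\tn\vv^2$.

Assign each $S$ to one of its vertices.
Let $\ww_i$ be the sum of $\uu_i$ and the boundedly many $\uu_S$ assigned to the $i$th vertex.
It is supported in $\Omega_i$ and has jumps only on faces containing that vertex.
By Lemma~\ref{lem:average}, $\vv_i=\Qhat\ww_i$ belongs to $\VV_i$ and satisfies $\tn{\vv_i}\lesssim\tn{\ww_i}$.
Finally, $\sum_{i\ge1}\vv_i=\Qhat(\vv-\vv_0)=\vv-\vv_0$.
\end{proof}

\begin{thm}\label{thm:main}
Let the mesh satisfy the assumptions of Section~\ref{sec:disc}, and let $\eta\ge\eta_0$.
If $d=2$ and $p\ge2$, or if $d=3$ and $p\ge7$, then $\cond(BA)\le C$.
If $d=3$ and $3\le p\le6$, then $\cond(BA)\le C\eta$.
The constant $C$ depends only on $\sigma$ and on the spectral equivalence constants of the solvers $R_i$.
\end{thm}
\begin{proof}
Lemma~\ref{lem:decomp} and \eqref{eq:schwarz} give $\lambda_{\min}(BA)\gtrsim\Lambda^{-1}$.
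Combine this with \eqref{eq:lmax}.
\end{proof}

\begin{rem}[Curved quadrilaterals]
For $d=2$, bilinearity of $T_\kk$ entered only through \eqref{eq:inclusion} and through a bound on the degree of $J_\kk$.
Suppose instead that $T_\kk\in[\QQ_r]^2$, that \eqref{eq:shape} holds, and that neighboring maps agree on their common edge.
Then \eqref{eq:inclusion} holds with $q=p-r$.
The same proof gives a uniform bound for all $p\ge r+1$, with $C$ and $\eta_0$ depending also on $r$.
\end{rem}

\subsection{Auxiliary space preconditioning on quadrilaterals}

Let $d=2$.
As in \cite[Section 3.3]{Pazner}, we take as auxiliary space the standard DG space $\bm W_0$ of fields that lie in $[\QQ_{p-1}]^2$ on each element.
It is contained in $\Vhat$.
Let $B_0$ be a symmetric operator that is uniformly spectrally equivalent to the inverse of the interior penalty operator on $\bm W_0$; see \cite{PKD} for a low-order-refined construction.

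We replace the block Jacobi smoother of \cite{Pazner} by one that acts only on the kernel of $\II$.
For an edge $E$, let $\bm X_E$ be spanned by one function on each adjacent element, namely the one with reference field $(\chi(x)\lambda(y)^{p-1},0)$ in coordinates where $E=\{y=-1\}$.
Equip $\bm X_E$ with the form $a$.
For an element $\kk$, let $\bm X_\kk$ consist of the functions on $\kk$ with reference field
\begin{equation}\label{eq:kerI}
 (\chi(x)\alpha(y),\ \chi(y)\beta(x)),\qquad\deg\alpha,\ \deg\beta\le p-1,
\end{equation}
where $\alpha(\pm1)=\beta(\pm1)=0$.
Equip $\bm X_\kk$ with the quadratic form
\begin{equation}\label{eq:1dform}
 h_\kk^{-2}\big(p^2\|\alpha\|^2+\|\alpha'\|^2+p^2\|\beta\|^2+\|\beta'\|^2\big).
\end{equation}
All these functions have zero normal traces, so their extensions by zero lie in $\Vh$.
For $S=E$ or $S=\kk$, let $A_S$ be the operator of the chosen form on $\bm X_S$, and let $Q_S$ be the $L^2$ projection onto $\bm X_S$.
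With $\Qhat$ restricted to $\bm W_0$, define
\[
 B_{\mathrm{aux}}=\Qhat B_0\Qhat^T+\sum_SA_S^{-1}Q_S .
\]
The edge problems have at most two unknowns.
Each element problem consists of two one-dimensional problems, whose matrix is the same on all elements up to a factor.

\begin{thm}\label{thm:aux}
On quadrilateral meshes satisfying the assumptions of Section~\ref{sec:disc}, we have $\cond(B_{\mathrm{aux}}A)\lesssim1$ for all $p\ge2$ and $\eta\ge\eta_0$.
\end{thm}
\begin{proof}
Consider the map $(\ww,(\bm r_S))\mapsto\Qhat\ww+\sum_S\bm r_S$ from $\bm W_0\times\prod_S\bm X_S$ to $\Vh$.
By the fictitious space lemma \cite{Nepom}, it suffices to show that this map is bounded and has a bounded right inverse in the energy norms.
For any $\bm r$ with reference field \eqref{eq:kerI}, the quantity \eqref{eq:1dform} is equivalent to $\|\bm r\|_{1,\kk}^2$ by \eqref{eq:chi}.
On $\bm X_\kk$, whose members vanish on $\partial\kk$, it is therefore equivalent to $\tn{\bm r}^2$.
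Boundedness now follows from Lemma~\ref{lem:average} and finite overlap.

Given $\vv\in\Vh$, put $\ww=\II\vv$ and $\bm r=\vv-\ww$.
Lemma~\ref{lem:interp} gives $\tn\ww\lesssim\tn\vv$ and $\|\bm r\|_{1,\kk}\lesssim|\vv|_{1,\kk}$.
The reference field of $\bm r$ lies in $\VV(\khat)$ and vanishes on the $p\times p$ interpolation grid, so it has the form \eqref{eq:kerI}.
For $E=\{y=-1\}$, let $\bm r_E\in\bm X_E$ have coefficient $\alpha(-1)$ on $\kk$, and similarly on the other adjacent element.
From $p|\alpha(-1)|^2\lesssim p^2\|\alpha\|^2+\|\alpha'\|^2$ we get $\|\bm r_E\|_{1,\kk}\lesssim\|\bm r\|_{1,\kk}$.
The jump of $\bm r_E$ is $D_x\jump\vv$ on $E$ and zero elsewhere.
What remains of $\bm r$ on $\kk$ is a member $\bm r_\kk$ of $\bm X_\kk$, and $\sum_S\tn{\bm r_S}^2\lesssim\tn\vv^2$.
Since $\bm r\in\Vh$, also $\ww\in\Vh$, and so $\vv=\Qhat\ww+\sum_S\bm r_S$.
\end{proof}

\section{Estimates on a hexahedral face}\label{sec:technical}

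This section proves Lemma~\ref{lem:correction}.
After a dilation, which changes neither $\VV(\kk)$ nor the reference norms, we may assume $h_F=1$.
On $F$ the Jacobian matrices have columns
\[
 J^\pm=(\ba,\bb,\bc^\pm),\qquad \ba=\ba(0)+y\bs,\qquad\bb=\bb(0)+x\bs,
\]
where $\bs$ is a constant vector and $\bc^\pm(x,y)$ is bilinear.
The rows of $\adj J^\pm$ are $\bb\times\bc^\pm$, $\bc^\pm\times\ba$ and $\ba\times\bb$.
On $F$ we write
\[
 \delta^\pm=\det(\ba,\bb,\bc^\pm)=\delta_0^\pm(y)+\delta_1^\pm(y)x+\delta_2^\pm(y)x^2 .
\]
Here $\delta_0^\pm$ and $\delta_1^\pm$ have degree at most two, while $\delta_2^\pm=\det(\ba(0),\bs,\partial_x\bc^\pm)$ has degree at most one.
Determinants of this kind also serve as gluing data for $C^1$ splines on trilinear volumes \cite{KV}.

We let $y$ take complex values, extending dot and cross products bilinearly.
Let $\Gamma_\rho$ be the Bernstein ellipse $\{(\omega+\omega^{-1})/2:|\omega|=\rho\}$.
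The entries of $J^\pm$ have bounded degree and bounded coefficients.
Hence there is $\rho_0\in(1,2]$, depending only on $\sigma$, such that $|\ba(y)|\approx1$ and $|\delta^\pm(x,y,z)|\approx1$ for $x,z\in[-1,1]$ and all $y$ in the closed region $U$ bounded by $\Gamma_{\rho_0}$.

Consider tuples $\xi=(\alpha^\pm,\beta^\pm,\gamma^\pm)\in\mathbb C^8$, where $\alpha^\pm$ are affine functions of $x$ and $\beta^\pm,\gamma^\pm$ are numbers.
With $t=(\eta p)^{1/2}$, define
\[
 \ww_\xi^\pm=\frac{\alpha^\pm\ba+\beta^\pm\bb+\gamma^\pm\bc^\pm}{\delta^\pm},\qquad
 \|\xi\|_y=|\xi|+t\,\|\jump{\ww_\xi}(\cdot,y)\|_{L^2(-1,1)}\quad(y\in U).
\]
On a boundary face, the components with superscript $-$ are omitted.
For fixed $y$, the three components of $(\adj J^\pm)D_x\vv^\pm$ are polynomials in $x$ of degrees at most $p$, $p-1$ and $p-1$.
They vanish at the $p-1$ zeros of $\chi$.
Therefore
\begin{equation}\label{eq:xi}
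 D_x\vv^\pm(x,y,-1)=\chi(x)\,\ww_{\xi(y)}^\pm(x,y),
\end{equation}
where $\xi(y)$ is holomorphic near $U$ and real for real $y$.
Our aim is to replace $\xi(y)$ by a polynomial while keeping control of $\|\cdot\|_y$, uniformly in $t$.

The first tool is a version of the maximal-volume principle \cite{GT} for polynomial matrices.

\begin{lem}\label{lem:maxvol}
Let $M(y)$ be an $n\times n$ matrix of polynomials of degree at most $r$, and put $|u|_y=|u|+|M(y)u|$.
There is an $n\times n$ matrix $G$, made of rows of the identity and rows of $M$, such that $\det G\not\equiv0$ and the following holds.
Let $|\zeta|\le2$, and let $\zeta$ have distance at least $c>0$ from the zeros of $\det G$.
For $u\in\mathbb C^n$, put $(k_1,\dots,k_n)^T=G(\zeta)u/\det G(\zeta)$.
Then the columns $s_j$ of $\adj G$ satisfy
\[
 \sum_jk_js_j(\zeta)=u,\qquad |k_js_j(y)|_y\le C(n,r,c)\,|u|_\zeta\quad\text{for }y\in[-1,1].
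\]
\end{lem}
\begin{proof}
Let $H$ be the $2n\times n$ matrix obtained by stacking the identity and $M$.
Choose among its $n\times n$ submatrices one, $G$, that maximizes $m=\max_{[-1,1]}|\det G|$.
Then $m\ge1$.
By Cramer's rule, every entry of $H\adj G$ is zero or, up to sign, an $n\times n$ minor of $H$.
Thus $|s_j(y)|_y\le Cm$ on $[-1,1]$.
For each zero $\zeta_0$ of $\det G$ we have $|y-\zeta_0|\le(1+3/c)|\zeta-\zeta_0|$, and hence $m\le(1+3/c)^{nr}|\det G(\zeta)|$.
Since $|G(\zeta)u|\le|u|_\zeta$, the estimate follows.
The identity is $(\adj G)G=(\det G)I$.
\end{proof}

Applied directly to all eight components of $\xi$, this lemma would lead to a much higher threshold for $p$.
The optimal one requires the structure of the trilinear map.

\begin{lem}\label{lem:Phi}
Let $F$ be an interior face.
There are a set $Z$ of at most $15$ points and matrices $\Phi(y,\zeta)$, polynomial in $y$ and continuous in $\zeta\in U\setminus Z$, with these properties:
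\begin{enumerate}
 \item $\Phi(\zeta,\zeta)$ is the identity;
 \item the $\alpha$, $\beta$ and $\gamma$ components of $\Phi(y,\zeta)\xi$ have degrees at most $5$, $6$ and $5$ in $y$;
 \item if $\operatorname{dist}(\zeta,Z)\ge c>0$, then $\|\Phi(y,\zeta)\xi\|_y\le C(\sigma,c)\|\xi\|_\zeta$ for $y\in[-1,1]$.
\end{enumerate}
\end{lem}
\begin{proof}
In this proof constants may depend on $c$.

\emph{Step 1: tuples with $\beta^\pm=\gamma^\pm=0$.}
For these,
\[
 \jump{\ww_\xi}=\frac{\delta^-\alpha^+-\delta^+\alpha^-}{\delta^+\delta^-}\,\ba .
\]
Let $M_1(y)$ be the $4\times4$ matrix taking the coefficients of $\alpha=(\alpha^+,\alpha^-)$ to the coefficients of $1,x,x^2,x^3$ in $t(\delta^-\alpha^+-\delta^+\alpha^-)$.
Then $\|\xi\|_y\approx|\alpha|+|M_1(y)\alpha|$ on $U$, and the rows of $M_1$ have degrees at most $2,2,2,1$.
Apply Lemma~\ref{lem:maxvol} with $u=\alpha$, and put the at most seven zeros of $\det G$ into $Z$.
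The polynomial $\sum_jk_js_j(y)$ has the required value at $\zeta$, and each of its terms satisfies the required bound.

The entries of $s_j$ are minors formed from three rows of $G$.
They have degree at most five, unless these are the first three rows of $M_1$.
In that case $s_j$ is a constant multiple of the pair
\begin{equation}\label{eq:astar}
 \alpha_*^\pm=m_1\delta^\pm-x\alpha_\flat^\pm,\qquad\text{where}\quad
 \alpha_\flat^\pm=m_2\delta_0^\pm+m_1\delta_2^\pm x,\quad
 m_i=\delta_0^+\delta_i^--\delta_i^+\delta_0^- .
\end{equation}
Indeed, $\alpha_*^\pm$ is affine in $x$.
Expansion shows that $\delta^-\alpha_\flat^+-\delta^+\alpha_\flat^-$ is a multiple of $x^2$, so the three rows annihilate $\alpha_*$.
Moreover, their minor omitting the column of $\alpha^+(0)$ is $\pm t^3m_1\delta_0^+=\pm t^3\alpha_*^+(0)$.
This identifies the vector of minors whenever $m_1\delta_0^+\neq0$, and hence, as a polynomial identity in the $\delta_i^\pm$, always.

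In $y$, the degrees of $m_1$, $m_2$ and $\alpha_\flat^\pm$ are at most $4$, $3$ and $5$, but $\alpha_*^\pm$ may have degree six.
To remove its leading term, consider the fields $\ww_\flat^\pm=\alpha_\flat^\pm\bb/\delta^\pm-m_1\bs$.
Their reference fields are
\[
 \xi_\flat^\pm=\big(-m_1\det(\bs,\bb,\bc^\pm),\ \ \alpha_\flat^\pm-m_1\det(\ba,\bs,\bc^\pm),\ \ -m_1\det(\ba,\bb,\bs)\big).
\]
In these determinants $\ba$ and $\bb$ may be replaced by $\ba(0)$ and $\bb(0)$.
So the first component is affine in $x$.
The second is independent of $x$, because the terms $m_1\delta_2^\pm x$ cancel, and it has degree at most five in $y$.
The third is a constant times $m_1$.
Thus $\xi_\flat$ is a tuple of the kind considered.
Put
\[
 \xi_*(y)=(\alpha_*^\pm,0,0)+(y-\zeta)\,\xi_\flat(y).
\]
Since $\ba(y)-(y-\zeta)\bs=\ba(\zeta)$, its $\alpha$ components are
\[
 m_1\det(\ba(\zeta),\bb,\bc^\pm)-x\alpha_\flat^\pm,
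\]
of degree at most five in $y$.
Its $\beta$ and $\gamma$ components have degrees at most six and five.

For $y\in[-1,1]$, \eqref{eq:astar} gives $m_1=\alpha_*^+(0)/\delta_0^+$, and then $|m_1|+|\alpha_\flat|\lesssim|\alpha_*|$.
It also gives $|M_1\alpha_\flat|=|M_1\alpha_*|$, since the corresponding polynomials in $x$ differ by the factor $-x$.
The term $m_1\bs$ has no jump, so $\|\xi_*\|_y\lesssim\|(\alpha_*^\pm,0,0)\|_y$.
We may therefore replace $(\alpha_*^\pm,0,0)$ by $\xi_*$ in $\sum_jk_js_j$, keeping both the value at $\zeta$ and the bound.
This defines a map $\Phi_1(y,\zeta)$ with properties (1)--(3) on the tuples of this step.

\emph{Step 2: general tuples.}
Write $\xi'=(\beta^\pm,\gamma^\pm)$.
The second and third rows of $\adj J^+$ give
\begin{align}
 \delta^-(\bc^+\times\ba)\cdot\jump{\ww_\xi}&=\delta^-\beta^+-\delta^+\beta^--\det(\bc^+,\ba,\bc^-)\gamma^-,\label{eq:row2}\\
 (\ba\times\bb)\cdot\jump{\ww_\xi}&=\gamma^+-\gamma^- .\notag
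\end{align}
These two quantities determine $\jump{\ww_\xi}$ up to a multiple of $\ba$.
The right side of \eqref{eq:row2} is quadratic in $x$.
Let $M_2(y)$ be the $3\times3$ matrix taking $(\beta^+,\beta^-,\gamma^-)$ to $t$ times its coefficients.
Its columns have degrees at most $2,2,3$, and on $U$,
\[
 \|\xi'\|'_y:=|\xi'|+t\|\ba\times\jump{\ww_\xi}\|_{L^2(-1,1)}
 \approx|\xi'|+|M_2(y)(\beta^+,\beta^-,\gamma^-)^T|+t|\gamma^+-\gamma^-| .
\]
Apply Lemma~\ref{lem:maxvol} to $M_2$ and $(\beta^+,\beta^-,\gamma^-)$, and keep $\gamma^+-\gamma^-$ constant in $y$.
This adds at most seven points to $Z$.
It yields a polynomial $\Phi_2(y,\zeta)\xi'$ that equals $\xi'$ at $y=\zeta$ and satisfies $\|\Phi_2(y,\zeta)\xi'\|'_y\lesssim\|\xi'\|'_\zeta\lesssim\|\xi\|_\zeta$.
The $i$th row of $\adj G$ does not involve the $i$th column of $G$.
Hence the $\beta$ components of this polynomial have degree at most five, and its $\gamma$ components at most four.

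To supply the $\alpha$ components, let $\bm\nu=\ba(0)/|\ba(0)|^2$ and $\mu(y)=\bm\nu\cdot\ba(y)$, and define
\[
 L(y)\xi'=\big(-\bm\nu\cdot(\beta^\pm\bb+\gamma^\pm\bc^\pm),\ \mu\beta^\pm,\ \mu\gamma^\pm\big).
\]
Then $\ww_{L\xi'}=\mu\ww_\xi-(\bm\nu\cdot\ww_\xi)\ba=\bm\nu\times(\ww_\xi\times\ba)$, so that $\|L(y)\xi'\|_y\lesssim\|\xi'\|'_y$ on $U$.
Add the zero of $\mu$, if there is one, to $Z$.
Since $\mu$ is affine and $\mu(0)=1$, we then have $|\mu(\zeta)|\gtrsim1$.
The tuple $\xi''=\xi-L(\zeta)\xi'/\mu(\zeta)$ is of the kind treated in Step 1, and $\|\xi''\|_\zeta\lesssim\|\xi\|_\zeta$.
Therefore
\[
 \Phi(y,\zeta)\xi=\mu(\zeta)^{-1}L(y)\Phi_2(y,\zeta)\xi'+\Phi_1(y,\zeta)\xi''
\]
satisfies (1) and (3).
It satisfies (2) because $\bb$ is independent of $y$, while $\bc^\pm$ and $\mu$ are affine in $y$.
\end{proof}

Next we bound the function $\xi(y)$ of \eqref{eq:xi} away from the real interval.

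\begin{lem}\label{lem:growth}
For $\rho\in(1,\rho_0]$ and $\zeta\in\Gamma_\rho$, we have $\|\xi(\zeta)\|_\zeta\le C(\sigma,\rho)\,\rho^pp^{-1/2}\EE_F(\vv)$.
\end{lem}
\begin{proof}
Let $P\neq0$ be a polynomial of degree at most three.
The measure of the subset of $[-1,1]$ where $|P|\le\tau\|P\|$ tends to zero with $\tau$, uniformly in $P$.
By \eqref{eq:chi}, for a fixed small $\tau$ this set carries at most half of $\int\chi^2$, and so $\|P\|\lesssim\|\chi P\|$.
Apply this in the variable $x$ to the components of $\xi(\zeta)$ and of $\delta^+\delta^-\jump{\ww_{\xi(\zeta)}}$, omitting $\delta^-$ on a boundary face.
With \eqref{eq:xi} and Lemma~\ref{lem:interp}, we obtain
\[
 \|\xi(\zeta)\|_\zeta\lesssim\sum_\pm\|D_x\vv^\pm(\cdot,\zeta,-1)\|+t\|\jump\vv(\cdot,\zeta)\| .
\]
Now use $|f(-1)|^2\lesssim p\|f\|^2+p^{-1}\|f'\|^2$ in the variable $z$.
On the slice $y=\zeta$ we have $\|D_x\vv\|\lesssim p^{-1}\|\partial_x\vv\|$ by \eqref{eq:BM}, and $\|D_x\partial_z\vv\|\lesssim\|\partial_z\vv\|$ by Lemma~\ref{lem:interp}.
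Hence
\begin{equation}\label{eq:slice}
 \|\xi(\zeta)\|_\zeta\lesssim p^{-1/2}\sum_\pm\|(\partial_x,\partial_z)\vv^\pm(\cdot,\zeta,\cdot)\|+t\|\jump\vv(\cdot,\zeta)\| .
\end{equation}

Every polynomial $P$ of degree $n$ satisfies $|P(\zeta)|\le C(\rho)\rho^n\|P\|$ on $\Gamma_\rho$.
Indeed, $\omega^n(1-\omega^2)P((\omega+\omega^{-1})/2)$ is a polynomial in $\omega$ whose $L^2$ norm on the unit circle is $\lesssim\|P\|$, and Cauchy's formula bounds it on $|\omega|=1/\rho$.
The functions on the right of \eqref{eq:slice} have numerators of degree at most $p+O(1)$ in $y$, and denominators of modulus $\approx1$ on $U$.
Applying the last inequality to the numerators gives
\[
 \|\xi(\zeta)\|_\zeta\le C(\sigma,\rho)\rho^p\Big(p^{-1/2}\sum_\pm|\vv|_{1,\kk^\pm}+t\|\jump\vv\|_F\Big).
\]
Since $pt^2=\eta p^2$, this is the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:correction}]
Suppose first that $p\ge7$ and that $F$ is an interior face.
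Fix $16$ distinct values of $\rho$ in $(1,\rho_0]$, depending only on $\sigma$.
Their ellipses are separated by distances $\gtrsim1$, so one of them, $\Gamma=\Gamma_\rho$, has distance $\gtrsim1$ from the set $Z$ of Lemma~\ref{lem:Phi}.
Let
\[
 \psi(y)=(1+y)\,\mathsf T_{p-7}(y),
\]
where $\mathsf T_n$ is the Chebyshev polynomial.
Then
\begin{equation}\label{eq:psi}
 |\psi|\gtrsim\rho^p\ \text{ on }\Gamma,\qquad |\lambda\psi|\le1\ \text{ and }\ |(\lambda\psi)'|\lesssim p\ \text{ on }[-1,1].
\end{equation}
For $y\in[-1,1]$ define
\[
 \xi_c(y)=\operatorname{Re}\frac1{2\pi\mathrm i}\oint_\Gamma\frac{\Phi(y,\zeta)\xi(\zeta)}{\psi(\zeta)(\zeta-y)}\,d\zeta,\qquad
 \be^\pm=\chi(x)\lambda(y)\psi(y)\,\ww_{\xi_c(y)}^\pm .
\]
The fields $\be^\pm$ are smooth and vanish on $\partial F$.
By Cauchy's formula,
\[
 \tilde\xi(y):=\xi(y)-\psi(y)\xi_c(y)
 =\operatorname{Re}\frac1{2\pi\mathrm i}\oint_\Gamma\frac{\psi(\zeta)I-\psi(y)\Phi(y,\zeta)}{\zeta-y}\,\frac{\xi(\zeta)}{\psi(\zeta)}\,d\zeta .
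\]
The numerator vanishes at $y=\zeta$, so $\tilde\xi$ is a polynomial in $y$.
As $\deg\psi=p-6$, its $\alpha$, $\beta$ and $\gamma$ components have degrees at most $p-2$, $p-1$ and $p-2$.
The reference field of $\lambda(y)D_x\vv^\pm-\be^\pm$ is $\chi(x)\lambda(y)\tilde\xi^\pm$.
It therefore lies in $\QQ_{p,p-1}\times\QQ_{p-1,p}\times\QQ_{p-1,p-1}$, which is the trace space of $\VV(\khat)$ on $F$.

Lemmas~\ref{lem:Phi} and \ref{lem:growth} and \eqref{eq:psi} give
\begin{equation}\label{eq:xic}
 \|\xi_c(y)\|_y+|\xi_c'(y)|\lesssim p^{-1/2}\EE_F(\vv)\qquad(y\in[-1,1]).
\end{equation}
For the derivative we have used Markov's inequality for the polynomial $\Phi(\cdot,\zeta)\xi(\zeta)$, whose degree is at most six.
By \eqref{eq:chi} and \eqref{eq:psi},
\[
 \|\be^\pm\|_F+p^{-1}|\be^\pm|_{1,F}+t\|\jump\be\|_F\lesssim p^{-1/2}\EE_F(\vv),
\]
which is \eqref{eq:correction}.

If $p\ge7$ and $F$ is a boundary face, then $\|\xi\|_y\approx t|\xi|$ throughout $U$, and the same argument applies with $\Phi=I$.
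If $3\le p\le6$, take $\Phi=I$ and $\psi=1+y$ on every face.
Then \eqref{eq:psi} still holds, and $\tilde\xi$ is constant in $y$, so the degree conditions are met.
Now $\|\xi\|_y\lesssim t|\xi|\lesssim\eta^{1/2}\|\xi\|_\zeta$ for every tuple $\xi$.
Thus \eqref{eq:xic} holds with an extra factor $\eta^{1/2}$, which gives \eqref{eq:correction} with $\Lambda=\eta$.
\end{proof}

\section{Counterexamples for low degrees}\label{sec:examples}

We now show that the threshold in Theorem~\ref{thm:main} cannot be lowered.
The examples are rings of hexahedra with curved interior faces.
They carry a field with very small jumps that cannot be split between two opposite edges of such a face without creating much larger jumps.

Fix $p\in\{3,4,5,6\}$ and write $p=2k-j$, with $k\in\{2,3\}$ and $j\in\{0,1\}$.
Put
\[
 f=1-y^2,\qquad g=2+jy-y^2,\qquad\ell=(1+y)^j .
\]
Then $\ell$ divides $f$ and $g$, and it is the greatest common divisor of $y^{k-1}f$ and $g^k$.
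The polynomial $g^k/\ell$ has degree exactly $p$ and is nonzero at $y=0$ and $y=1$.
In this section, $O(\cdot)$ applied to a polynomial of bounded degree refers to its coefficients.

\subsection{The meshes}

It is convenient to rescale the reference coordinates to $(x,y)\in[1,2]\times[0,1]$ and $0\le\pm z\le z_0$; this does not alter the spaces.
For small $\eps>0$, define two trilinear elements $\kk^\pm$ by
\[
 T^\pm=(x,y,xy)+z\bc^\pm,\qquad\bc^-=(y,\,-\eps y,\,2+jy),\qquad\bc^+=x\bc^-+(y,0,1).
\]
On their common face $F=\{z=0\}$ we have $\ba=(1,0,y)$, $\bb=(0,1,x)$, $\ba\times\bb=(-y,-x,1)$, and
\begin{equation}\label{eq:dets}
 \delta^-=g+\eps xy\ge1,\qquad\delta^+=x\delta^-+f\ge1 .
\end{equation}
Hence we can fix $z_0>0$ so that, for all small $\eps$, the maps are injective, the elements meet only in $F$, and \eqref{eq:shape} holds with $\sigma$ independent of $\eps$.

Let $\bm n_1=(-\eps,1+j,\eps)$.
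Direct substitution gives
\[
 T_2^\pm=y\,(1+O(\eps)),\qquad\bm n_1\cdot T^\pm-(1+j)=(y-1)(1+j+O(\eps)).
\]
So the two elements lie in the wedge $\{X:X_2\ge0,\ \bm n_1\cdot X\le1+j\}$, away from its axis, and their faces $y=0$ and $y=1$ lie in its two walls.
The angle of the wedge is $\pi/N$ if
\[
 \eps=\frac{1+j}{\sqrt2}\tan\frac\pi N .
\]
For a large integer $N$, repeated reflection in the walls produces a closed ring of $2N$ congruent \emph{layers}, each consisting of two hexahedra.
This mesh satisfies the assumptions of Section~\ref{sec:disc}, and its elements have size $\approx1$.
We take $\eta=\eps^{-2k}$.

\subsection{An obstruction to splitting}

For $\uu\in\Vh$, consider the third physical component on $F$ and put
\[
 P^\pm=\delta^\pm u_3^\pm=y\hat u_1^\pm+x\hat u_2^\pm+c_3^\pm\hat u_3^\pm\in\QQ_{p,p}.
\]
Let $\Theta(\uu)$ be the coefficient of $x^p$ in $P^+$.
It is a polynomial in $y$ of degree at most $p$, and it depends linearly on $\uu$.

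\begin{lem}\label{lem:obstruction}
Suppose that $\|\uu^\pm\|_F\le K$ and $\|\jump\uu\|_F\le K\eps^k$, and that $|\Theta(\uu)(y_0)|\le K\eps$ for $y_0=0$ or for $y_0=1$.
Then $\Theta(\uu)=O(K\eps)$.
\end{lem}
\begin{proof}
Let $Y=P^+-xP^-$, and let subscripts denote coefficients of powers of $x$.
All these coefficients are $O(K)$, and $Y_{p+1}=-P_p^-$.
By \eqref{eq:dets},
\[
 (g+\eps xy)Y-fP^-=\delta^+\delta^-\jump{u_3}=O(K\eps^k).
\]
The coefficients of $x^{p+2}$, $x^{p+1}$, $x^p$ and $x^{p-1}$ give
\begin{align*}
 \eps yY_{p+1}&=O(K\eps^k),\\
 \eps yY_p+gY_{p+1}&=O(K\eps^k),\\
 \eps yY_{p-1}+gY_p+fY_{p+1}&=O(K\eps^k),\\
 gY_{p-1}-fP_{p-1}^-&=O(K\eps).
\end{align*}
The first relation shows $Y_{p+1}=O(K\eps)$.
The third then shows $Y_p=O(K\eps)$, and the second $Y_{p+1}=O(K\eps^2)$.
Since $\Theta(\uu)=Y_p+P_{p-1}^-$, the last two relations yield
\[
 f\,\Theta(\uu)=gY_{p-1}+O(K\eps),\qquad yY_{p-1}=-gY_p/\eps+O(K\eps).
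\]
If $k=3$, the second relation also yields $yY_p/\eps=-gY_{p+1}/\eps^2+O(K\eps)$.
In both cases, the remainder of $y^{k-1}f\,\Theta(\uu)$ on division by $g^k$ is $O(K\eps)$.

On polynomials $\Theta$ of degree at most $p$, consider the linear map
\[
 \Theta\mapsto\big(y^{k-1}f\,\Theta\bmod g^k,\ \Theta(y_0)\big),
\]
which does not depend on $\eps$.
Its first component vanishes only on constant multiples of $g^k/\ell$, and $g^k/\ell$ is nonzero at $y_0$.
So the map is injective, and the claim follows.
\end{proof}

\begin{lem}\label{lem:test}
There is $\vv\in\Vh$, invariant under the reflections that generate the ring, with $\tn\vv^2\lesssim N$ and $\Theta(\vv)=g^k/\ell+O(\eps)$.
\end{lem}
\begin{proof}
Define polynomials in $y$ by
\[
 \ell\cdot(\gamma,\beta^+,\beta^-)=
 \begin{cases}
  (g,\ -\eps yf,\ 0),&k=2,\\
  (g^2-\eps yf,\ -\eps yfg,\ -\eps^2y^2f),&k=3 .
 \end{cases}
\]
Then $\deg\gamma=p-2$ and $\deg\beta^\pm\le p-1$.
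With $\varphi(x)=(x-1)(x-2)x^{p-3}$, the reference fields
\[
 \hat\vv^\pm=\varphi(x)\,(1-|z|/z_0)\,(-c_1^\pm\gamma,\ \beta^\pm,\ \gamma)
\]
belong to the Raviart--Thomas space and have the same flux through $F$.
They vanish on the faces $x=1$, $x=2$ and $|z|=z_0$, which are the boundary faces of the layer.
Since $\beta^\pm$ vanish at $y=0$ and $y=1$, the field $\vv$ is tangent to both walls of the wedge.
Its extension to the ring by reflection, as a vector field, therefore has no jumps between layers and belongs to $\Vh$.

On $F$ the physical components are
\[
 v_1^\pm=0,\qquad v_2^\pm=\varphi\,(\beta^\pm+c_2^\pm\gamma)/\delta^\pm,\qquad v_3^\pm=\varphi\gamma+xv_2^\pm .
\]
Using \eqref{eq:dets}, we compute
\[
 \delta^+\delta^-\jump{v_2}=\varphi\,(\delta^-\beta^+-\delta^+\beta^-+\eps yf\gamma)=\varphi\,(\eps y)^k(-x)^{k-1}f/\ell .
\]
Hence $\eta\|\jump\vv\|_F^2\lesssim1$, and each layer contributes $O(1)$ to $\tn\vv^2$.
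Finally, $P^+=\varphi\,((xg+f)\gamma+x\beta^+)$, so that $\Theta(\vv)=g\gamma+\beta^+=g^k/\ell+O(\eps)$.
\end{proof}

\begin{thm}\label{thm:sharp}
Let $d=3$ and $3\le p\le6$.
On the ring meshes above, which satisfy \eqref{eq:shape} with a fixed $\sigma$, and with the penalty parameters $\eta=\eps^{-2k}\to\infty$, we have
\[
 \cond(BA)\gtrsim\eta^{1/\lceil p/2\rceil}\ge\eta^{1/3}
\]
for all sufficiently large $N$.
This holds in particular for exact subspace solvers.
\end{thm}
\begin{proof}
Let $\vv$ be the field of Lemma~\ref{lem:test}, and let $\vv=\sum_{i\ge0}\vv_i$ be any decomposition with $\vv_i\in\VV_i$.
Put
\[
 K^2=\sum_\pm|\vv_0|_{1,\kk^\pm}^2+\sum_i\tn{\vv_i}^2,
\]
where the last sum runs over the twelve vertices of the layer $\kk^+\cup\kk^-$.
Let $\uu^{(0)}$ and $\uu^{(1)}$ be the sums of the $\vv_i$ over those vertices of the layer with $y=0$ and $y=1$, respectively.
On the layer, $\vv=\vv_0+\uu^{(0)}+\uu^{(1)}$.

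Each element has a boundary face, so the Friedrichs and trace inequalities show that both traces of $\uu^{(0)}$ on $F$ have norm $\lesssim K$.
Its jump on $F$ has norm $\lesssim K\eta^{-1/2}=K\eps^k$.
Also, $\uu^{(0)}$ vanishes on the layer beyond $y=1$.
Its trace on the face $y=1$ of $\kk^+$ is therefore a jump, and has norm $\lesssim K\eps^k$.
Equivalence of norms on the reference polynomials gives $|\Theta(\uu^{(0)})(1)|\lesssim K\eps^k$.
By Lemma~\ref{lem:obstruction}, $\Theta(\uu^{(0)})=O(K\eps)$.
The same argument with $y_0=0$ applies to $\uu^{(1)}$.

For the coarse term, $\delta^+=\eps yx^2+gx+f$ shows that $\Theta(\vv_0)=\eps y\,\partial_x(\vv_0)_3$ if $p=3$, and $\Theta(\vv_0)=0$ if $p>3$.
Thus $\Theta(\vv_0)=O(K\eps)$ as well.
Adding the three terms gives $\Theta(\vv)=O(K\eps)$, and Lemma~\ref{lem:test} forces $K\gtrsim\eps^{-1}$ for small $\eps$.

By symmetry, this bound holds for each of the $2N$ layers.
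Every vertex belongs to two layers, so
\[
 \sum_{i\ge0}\tn{\vv_i}^2\gtrsim N\eps^{-2}\gtrsim\eps^{-2}\tn\vv^2 .
\]
By \eqref{eq:schwarz} and \eqref{eq:lmax}, $\cond(BA)\gtrsim\eps^{-2}=\eta^{1/k}$, and $k=\lceil p/2\rceil$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

On conforming shape-regular meshes, the vertex patch preconditioner of \cite{Pazner} is uniform in $h$, $p$ and $\eta\ge\eta_0$ for bilinear quadrilaterals with $p\ge2$.
In that setting the patch solves can be exchanged for a standard DG preconditioner together with edge problems and one-dimensional element problems.
For trilinear hexahedra and fixed $\eta$, the preconditioner is robust in $h$ and in $p\ge3$.
It admits a bound that is also independent of $\eta$, over the whole class of shape-regular meshes, if and only if $p\ge7$.

For $3\le p\le6$, the worst-case growth lies between $\eta^{1/\lceil p/2\rceil}$ and $\eta$, and we have not determined the exact exponent.
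The meshes and domains of Section~\ref{sec:examples} vary with $\eta$, so they do not exclude $\eta$-independent bounds for these degrees on more restricted families of meshes.

\end{document}
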